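\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\def\startprf{{\emph{Proof}. }}
\def\endprf{{$\hfill\square$\par\medskip}}

\begin{document}

\title{A Cube-Root Law for the Energy Needed to Stabilize a Linear System Across an AWGN Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies the transmit energy needed for mean-square stabilization of a disturbance-free unstable linear process whose initial state has finite differential entropy. The link is an additive white Gaussian noise (AWGN) channel with finite-state Markov block fading, output feedback, and channel state information at both ends. Su, Gupta and Chesi obtained the least power from a geometric program when the power follows the current channel state. We allow all causal schemes and consider the expected energy of the first $T$ blocks in excess of water-filling. If the water-filling rate has positive asymptotic variance, every stabilizing scheme has an excess of at least $(\kappa-o(1))T^{1/3}$ for infinitely many $T$, where $\kappa>0$ is explicit and involves the first zero of the Airy function. Under the same assumption, and whenever stabilization is possible, linear schemes achieve the order $T^{1/3}$. They come arbitrarily close to $\kappa$ if no channel state lies exactly at the water level.
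\end{abstract}

\section{Introduction}

A sensor that closes a feedback loop over a wireless link pays for stability with transmit energy. The price is well understood for the additive white Gaussian noise (AWGN) channel \cite{BMF,FMS,KLGL}. Conditions for mean-square stabilization are also available for time-varying links (see, e.g., \cite{MFDN} for digital links of random rate, and \cite{XXX,XMX} for fading and lossy channels operated at a fixed power). These conditions involve an exponential moment of the rate and are more demanding than the Shannon capacity suggests.

We are concerned with the block-fading model of Su, Gupta and Chesi \cite{SGC}, in which both ends know the current gain and the plant has no disturbance. They attach a power to each channel state, treat vector plants under a fixed time-division schedule, and minimize the average power by a geometric program, which they contrast with water-filling \cite{GV}. The question they pose, however, admits all causal encoders, and an average power constraint lets the power react to past gains as well. Error-dependent power control has been studied for other channel models, e.g., in \cite{ZLS}. The closest work on the communication side is that of Berry and Gallager \cite{BG}. They show that a transmitter with a buffer can approach the water-filling power, with a gap at least of the order of the inverse square of the delay. A related Brownian model is solved in \cite{AHS}. These steady-state results suggest water-filling as the first-order benchmark. They do not say whether a plant can be driven to zero at exactly that power, or how fast the running average of the power can approach it.

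The main contribution of this note is the second-order term of the required energy, for plants of any dimension. Suppose that the water-filling rate has positive asymptotic variance. We prove that no stabilizing scheme, linear or not, keeps its excess over water-filling below a certain explicit multiple of $T^{1/3}$ for all large $T$. Whenever the plant is stabilizable, we construct linear schemes that match this order, and that approach the constant if no state lies at the water level. The cube root is the price of being economical at all times: along a sparse set of times fixed in advance, the optimal order is $\log T$. In the example of \cite{SGC}, the power $3.07$ given by the geometric program drops to about $2+7.39\,T^{-2/3}$ over the first $T$ blocks, and neither term can be improved for all large $T$. We are not aware of an earlier second-order result for this problem.

The exponent has a simple explanation. Sending $b$ nats ahead of need costs energy of order $b$, and holding this lead against the fading costs order $b^{-2}$ per block, as in \cite{BG}. The sum $b+T/b^2$ is smallest for $b$ of order $T^{1/3}$. The same balance determines the critical barrier of a branching random walk \cite{Ja}, and the last step of our lower bound is in the spirit of that work. The limiting dynamics of the lead approximate the Ferrari--Spohn diffusion \cite{FS}. We also use the logarithmic transformation of stochastic control \cite{Fl} and perturbed test functions \cite{Ku}.

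\textbf{Notation:} Logarithms are natural, $x^\pm=\max(\pm x,0)$, and $\rho(\cdot)$ is the spectral radius. We write $h$ for differential entropy, $I$ for mutual information, and $Y_i^k$ for $(Y(i),\ldots,Y(k))$. The letters $c,C$ stand for positive constants that do not depend on time and may change from line to line. The largest zero of the Airy function $\mathrm{Ai}$ is $-\alpha$, where $\alpha=2.3381\ldots$

\section{Problem Formulation}

Consider the process
\begin{equation}
Z(k+1)=AZ(k)+BU(k),\qquad Z(k)\in\mathbb{R}^l,\ U(k)\in\mathbb{R},
\end{equation}
with $(A,B)$ controllable. The matrix $A$ is in real Jordan form, coordinate $i$ belongs to the eigenvalue $\lambda_i$, and $|\lambda_1|\ge\cdots\ge|\lambda_l|>1$. The initial state has finite second moment and finite differential entropy.

During block $j$, that is, for $jn\le k<(j+1)n$, the channel is $Y(k)=g_{\sigma_j}X(k)+W(k)$. The noise $W$ is white Gaussian with mean zero and variance $N$. The channel state $\sigma_j\in\{1,\ldots,m\}$ is an irreducible Markov chain with transition matrix $Q$, stationary law $\pi$ and arbitrary initial law. Not all gains are zero, and $Z(0)$, $W$ and $\sigma$ are independent.

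A \emph{scheme} chooses $X(k)$ as a function of $(Z_0^k,Y_0^{k-1},\sigma_0^j)$, with $\E X^2(k)<\infty$, and $U(k)$ as a function of $(Y_0^k,\sigma_0^j)$. It is \emph{linear} if these functions are affine for each fading history, and \emph{stabilizing} if $\E|Z(k)|^2\to0$. Let $Q_0$ be the restriction of $Q$ to the states of zero gain, with $\rho(Q_0)=0$ if there are none. We will see that a stabilizing scheme exists exactly when
\begin{equation}
|\lambda_1|^{2n}\rho(Q_0)<1.\label{eq:out}
\end{equation}

Put $N_s=N/g_s^2\in(0,\infty]$ and $a=n\log|\det A|$. The water level $w$, the rates $r_s$ and the water-filling power $P_w$ are defined by
\[
r_s=\frac n2\Big(\log\frac{w}{N_s}\Big)^+,\qquad \sum_s\pi_sr_s=a,\qquad P_w=\sum_s\pi_s(w-N_s)^+ .
\]
We ask how slowly the \emph{excess energy}
\[
\mathcal{E}(T)=\sum_{k=0}^{nT-1}\E X^2(k)-nTP_w
\]
of a stabilizing scheme can grow.

For a function $\phi$ of the channel state, let $\hat\phi$ be a solution of $\hat\phi-Q\hat\phi=\phi-\pi(\phi)$, which exists by irreducibility. The variables $M_{j+1}=\hat r_{\sigma_{j+1}}-(Q\hat r)_{\sigma_j}$ are bounded martingale differences, and
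\begin{equation}
r_{\sigma_j}-a=M_{j+1}+\hat r_{\sigma_j}-\hat r_{\sigma_{j+1}}.\label{eq:mart}
\end{equation}
Let $\mu_s=\E[M_{j+1}^2\mid\sigma_j=s]$ and $v=\pi(\mu)$. Thus $v=\lim_T T^{-1}\mathrm{Var}\sum_{j<T}r_{\sigma_j}$ is the asymptotic variance of the water-filling rate. For i.i.d.\ fading, $v>0$ unless all $g_s^2$ are equal. Finally, let $\chi_s=1\{N_s<w\}$, $\bar\chi_s=1\{N_s\le w\}$, $p=\pi(\chi)>0$, $\bar p=\pi(\bar\chi)$, and
\begin{equation}
\kappa(q)=2w\alpha\Big(\frac{3v^2}{nq}\Big)^{1/3},\qquad q\in\{p,\bar p\}.
\end{equation}

The following lemma turns the control problem into one of rate allocation. A \emph{rate policy} is a sequence $R_j=R_j(\sigma_0^j)\in[0,\infty)$ that vanishes when $g_{\sigma_j}=0$. Its \emph{lead} is $x_j=\sum_{i<j}(R_i-a)$. Let $e_s(r)=nN_s(e^{2r/n}-1)$, with $e_s(0)=0$ also when $g_s=0$, and let $\omega_i=\log|\lambda_i|/\log|\det A|$. The proof adapts the arguments of \cite{SK,FMS,KLGL,XXX,SGC}.

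\begin{lem}\label{lem:red}
(a) For every uniformly bounded rate policy there is a linear scheme whose expected energy in block $j$ is $\E e_{\sigma_j}(R_j)$ and for which
\begin{equation}
\E|Z(k)|^2\le Ck^{2l}\max_{k-l\le t<k}\ \sum_{i=1}^l\E\exp(-2\omega_ix_{\lfloor t/n\rfloor}),\qquad k\ge l.\label{eq:mse}
\end{equation}
(b) For every scheme there is a rate policy such that the expected energy in block $j$ is at least $\E e_{\sigma_j}(R_j)$ and
\begin{equation}
\E x_j^-\le \frac l2\log\big(1+C\,\E|Z(jn)|^2\big).\label{eq:wall}
\end{equation}
\end{lem}
\startprf
(a) The decoder keeps an estimate $\hat Z$ of $Z(0)$, initially $\E Z(0)$. The encoder knows the error $\tilde Z=\hat Z-Z(0)$. Both keep counters $S_1,\ldots,S_l$, initially zero. We maintain the property that, given the fading, $\tilde Z^i$ has mean zero and variance $\Sigma_i=\mathrm{Var}(Z^i(0))e^{-2S_i}$.

Each channel use of block $j$ serves the first coordinate $i$ that minimizes $S_i/\omega_i$. With $P=e_{\sigma_j}(R_j)/n$ and $g=g_{\sigma_j}$, the encoder sends $\sqrt{P/\Sigma_i}\,\tilde Z^i$, and the decoder subtracts $g\sqrt{P\Sigma_i}\,Y/(g^2P+N)$ from $\hat Z^i$. This multiplies the variance by $N/(g^2P+N)=e^{-2R_j/n}$, so we add $R_j/n$ to $S_i$.

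The rates are bounded, so the numbers $S_i/\omega_i$ stay within a constant of each other. Since $\sum_i\omega_i=1$, it follows that $S_i\ge\omega_i(ja+x_j)-C$ throughout block $j$. Column $i$ of $A^k$ has norm at most $C(1+k)^l|\lambda_i|^k$, and $|\lambda_i|^n=e^{\omega_ia}$. Hence, for $k$ in block $j$,
\[
\E|A^k\tilde Z(k)|^2\le C(1+k)^{2l}\sum_i\E e^{-2\omega_ix_j}.
\]
Choose $K$ with $A+BK$ nilpotent and apply $U(k)=K\big(A^k\hat Z(k)+\sum_{t<k}A^{k-1-t}BU(t)\big)$. Then $Z(k+1)=(A+BK)Z(k)+BKA^k\tilde Z(k)$, which gives \eqref{eq:mse}.

(b) Fix the fading sequence and compute all information quantities under the resulting conditional law. Let $R_j=I(Z(0);Y_{jn}^{(j+1)n-1}\mid Y_0^{jn-1})$. By causality and independence, $R_j$ depends only on $\sigma_0^j$. Moreover,
\[
R_j\le\sum_{k=jn}^{(j+1)n-1}\big[h(Y(k))-h(W(k))\big]\le\sum_{k=jn}^{(j+1)n-1}\frac12\log\Big(1+\frac{\E[X^2(k)\mid\sigma_0^j]}{N_{\sigma_j}}\Big),
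\]
and concavity of the logarithm gives the energy bound. Since $Z(jn)-A^{jn}Z(0)$ is a function of $Y_0^{jn-1}$, the chain rule gives $h(Z(jn)\mid Y_0^{jn-1})=h(Z(0))-x_j$. The maximum entropy inequality, averaged over the fading, yields $\E|Z(jn)|^2\ge c\,\E e^{-2x_j/l}$. Now \eqref{eq:wall} follows from $e^{2x^-/l}\le1+e^{-2x/l}$ and Jensen's inequality.
\endprf

\begin{lem}\label{lem:avg}
Let $\phi$ be a function of the channel state and $G_j$ a real function of $\sigma_0^j$. Then, with $C$ depending only on $\phi$ and $Q$,
\[
\Big|\sum_{j=S}^{T-1}\E\big[(\phi_{\sigma_j}-\pi(\phi))G_j\big]\Big|\le C\Big(\E|G_S|+\sum_{j=S}^{T-1}\E|G_{j+1}-G_j|\Big).
\]
\end{lem}
\startprf
The $j$-th term equals $\E[(\hat\phi_{\sigma_j}-\hat\phi_{\sigma_{j+1}})G_j]$. Sum by parts.
\endprf

For a rate policy, write $\delta_j=R_j-r_{\sigma_j}$ and
\[
\Delta_s(\delta)=\frac{e_s(r_s+\delta)-e_s(r_s)}{2w}-\delta,\qquad F(T)=\sum_{j<T}\E\Delta_{\sigma_j}(\delta_j).
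\]
Lemma \ref{lem:avg} with $G_j=1$ gives $\sum_{j<T}\E e_{\sigma_j}(r_{\sigma_j})=nTP_w+O(1)$ and $\sum_{j<T}\E\delta_j=\E x_T+O(1)$. Therefore
\begin{equation}
\frac{\mathcal{E}(T)}{2w}\ge\E x_T+F(T)+O(1),\label{eq:dec}
\end{equation}
with equality for the schemes of Lemma \ref{lem:red}(a).

If $N_s\le w$, then $\Delta_s(\delta)=\frac n2(e^{2\delta/n}-1)-\delta$ for $\delta\ge-r_s$. This function is $\delta^2/n+O(|\delta|^3)$ near zero, and its Legendre transform is at most $\frac n2[(1+\theta)\log(1+\theta)-\theta]$. If $w<N_s<\infty$, then $\delta\ge0$ and $\Delta_s(\delta)\ge(N_s/w-1)\delta+\delta^2/n$. If $g_s=0$, then $\delta=0$. Thus, for all feasible $\delta$ and all small $|\theta|$,
\begin{equation}
\Delta_s(\delta)\ge c\delta^2,\qquad \Delta_s(\delta)\ge\theta\delta-\frac n4\bar\chi_s\theta^2-C|\theta|^3.\label{eq:conj}
\end{equation}

We also need the function $\psi(z)=\mathrm{Ai}(z-\alpha)$. It solves $\psi''=(z-\alpha)\psi$, has a simple zero at $0$, and is positive on $(0,\infty)$. Both $\psi$ and $\psi'$ decay faster than exponentially. For $f_0=\psi'/\psi$ we have
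\begin{equation}
f_0'+f_0^2=z-\alpha,\qquad f_0'(z)=-\frac{1}{\psi^2(z)}\int_z^\infty\psi^2,\qquad\int_0^\infty(\psi'^2+z\psi^2)=\alpha\int_0^\infty\psi^2.\label{eq:airy}
\end{equation}
The second identity follows from $(\psi^2f_0')'=\psi^2$, and the third from integration by parts. Consequently $f_0$ decreases from $+\infty$ to $-\infty$, and $f_0'\to0$ at infinity by l'H\^opital's rule. Also, $f_0-1/z$ is smooth at $0$.

\section{The achievable energy}

In this section, we construct a power policy that keeps the lead positive and of order $j^{1/3}$.

\begin{thm}\label{thm:up}
Suppose that $v>0$ and \eqref{eq:out} holds. For every $\kappa'>\kappa(p)$ there is a linear scheme with
\[
\E|Z(k)|^2\le Ce^{-ck^{1/3}}\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathcal{E}(T)}{T^{1/3}}\le\kappa' .
\]
\end{thm}

The hypotheses of the theorem are in force throughout the section.

\subsection{The power policy}

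Fix $\eps\in(0,1)$ and put
\[
\psi_\eps(z)=\psi(z)\Big(\frac{z}{z+\eps}\Big)^{10}e^{-\eps z^2},\qquad f=\frac{\psi_\eps'}{\psi_\eps}=f_0+\frac{10}{z}-\frac{10}{z+\eps}-2\eps z .
\]
On $(0,\infty)$ we have
\begin{equation}
f'\le-2\eps,\qquad |f|+z|f'|\le C(z+1/z),\qquad \lim_{z\downarrow0}zf(z)=11.\label{eq:f}
\end{equation}
Let $\nu_\eps$ be the probability law on $(0,\infty)$ with density proportional to $\psi_\eps^2$. Since $|\psi_\eps'|\le|\psi'|+10\psi/z+2z\psi$, dominated convergence and \eqref{eq:airy} give
\begin{equation}
\lim_{\eps\downarrow0}\int(z+f^2)\,d\nu_\eps=\alpha.\label{eq:lim}
\end{equation}

The policy has a large parameter $\Gamma$ and a deterministic scale $b_j$. For a large constant $b_*$ and a small constant $\zeta\in(0,1]$, we require
\begin{equation}
b_j\ge b_*\log(j+3),\qquad\zeta_j:=|b_{j+1}^2-b_j^2|\le\zeta,\qquad\sum_jb_j^{-15/4}<\infty.\label{eq:adm}
\end{equation}
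Both ends compute a nominal lead $y_j$ from the fading history. Let $y_0=b_0$, $z_j=y_j/b_j$, and
\begin{equation}
d_j=\frac{v}{pb_j}\chi_{\sigma_j}f(z_j),\qquad\tilde y_{j+1}=y_j+d_j+M_{j+1}-\eps(b_{j+1}-b_j),\qquad\tilde z_{j+1}=\frac{\tilde y_{j+1}}{b_{j+1}}.\label{eq:pol}
\end{equation}
If $b_{j+1}^{-1/4}\le\tilde z_{j+1}\le b_{j+1}^{1/4}$, set $y_{j+1}=\tilde y_{j+1}$. Otherwise \emph{reset} to $y_{j+1}=b_{j+1}$. The jumps $J_{j+1}=y_{j+1}-\tilde y_{j+1}$ are recorded as a debt $D_j$, which is repaid by extra transmissions:
\[
D_0=0,\qquad\iota_j=1\{D_j>0,\ g_{\sigma_j}\ne0\},\qquad D_{j+1}=D_j+J_{j+1}-\Gamma\iota_j .
\]
The rate in block $j$ is
\[
R_j=r_{\sigma_j}+d_j+\Gamma\iota_j .
\]
By \eqref{eq:f}, $|d_j|\le Cb_j^{-3/4}$, and $d_j=0$ when $r_{\sigma_j}=0$. For large $b_*$ we therefore have $r_{\sigma_j}+d_j\ge0$, and $R_j$ is a uniformly bounded rate policy. By \eqref{eq:mart}, its lead satisfies
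\begin{equation}
x_j=y_j+\eps b_j-D_j+O(1)\label{eq:xy}
\end{equation}
with a deterministic bound on the last term.

\subsection{Stability}

Let $V(z)=z^{20}+z^{-20}$ and $\mathcal{L}\varphi=\frac12\varphi''+f\varphi'$.

\begin{lem}\label{lem:gen}
Let $\varphi$ be smooth on $(0,\infty)$ with $|\varphi^{(i)}(z)|\le Cz^{-i}V(z)$ for $i=1,2,3$. Define
\[
\Theta(z,s)=\frac vp\hat\chi_sf(z)\varphi'(z)+\frac12\hat\mu_s\varphi''(z),\qquad\varphi_j(z,s)=\varphi(z)+b_j^{-2}\Theta(z,s).
\]
For large $b_*$, with an implied constant independent of the scale,
\begin{equation}
\E[\varphi_{j+1}(\tilde z_{j+1},\sigma_{j+1})\mid\sigma_0^j]-\varphi_j(z_j,\sigma_j)=\frac{v}{b_j^2}\Big[\mathcal{L}\varphi(z_j)+O(b_j^{-1/4}+\zeta_j)(1+z_j^{-2})V(z_j)\Big].\label{eq:gen}
\end{equation}
\end{lem}
\startprf
Write $b=b_j$, $z=z_j$, $s=\sigma_j$, and recall that $b^{-1/4}\le z\le b^{1/4}$. By \eqref{eq:pol},
\begin{equation}
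\tilde z_{j+1}-z=\frac{M_{j+1}+d_j}{b}+O\Big(\frac{\zeta_j(1+z)}{b^2}\Big)=\frac{M_{j+1}}{b}+O(b^{-7/4}).\label{eq:step}
\end{equation}
The step is $O(1/b)$, hence at most $z/2$. Between $z$ and $\tilde z_{j+1}$, the functions $\varphi''$ and $\Theta$ are thus $O(b^{1/2})V(z)$, while $\varphi'''$ and $\partial_z\Theta$ are $O(b^{3/4})V(z)$. Taylor's formula gives
\[
\E[\varphi(\tilde z_{j+1})\mid\sigma_0^j]-\varphi(z)=\frac1{b^2}\Big[\frac vp\chi_sf\varphi'+\frac12\mu_s\varphi''\Big](z)+O\Big(b^{-9/4}+\frac{\zeta_j(1+1/z)}{b^2}\Big)V(z).
\]
Replacing $b_{j+1}^{-2}\Theta(\tilde z_{j+1},\sigma_{j+1})$ by $b^{-2}\Theta(z,\sigma_{j+1})$ causes a further error of $O(b^{-9/4})V(z)$. Finally,
\[
\E[\Theta(z,\sigma_{j+1})\mid\sigma_0^j]-\Theta(z,s)=\frac vp(p-\chi_s)f\varphi'+\frac12(v-\mu_s)\varphi''.
\]
Combining these relations proves \eqref{eq:gen}.
\endprf

\begin{lem}\label{lem:stab}
The constants $\Gamma,b_*,\zeta$ can be chosen so that the following holds for every scale satisfying \eqref{eq:adm}. We have $\sup_j\E V(z_j)<\infty$, and a reset at time $j+1$ has probability $O(b_j^{-5})$. The scheme of Lemma \ref{lem:red}(a) is stabilizing, with
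\begin{align}
\E|Z(k)|^2&\le Ck^{2l}\exp(-2\omega_l\eps b_{\lfloor k/n\rfloor}),\qquad k\ge l,\label{eq:decay}\\
\frac{\mathcal{E}(T)}{2w}&=b_T(\E z_T+\eps)+\sum_{j<T}\big(1+O(b_j^{-3/4})\big)\frac{\E d_j^2}{n}+O(1).\label{eq:cost}
\end{align}
\end{lem}
\startprf
First, we bound $\E V(z_j)$. By \eqref{eq:f}, $\mathcal{L}V\sim(210-220)z^{-22}$ as $z\downarrow0$, and $\mathcal{L}V\le-\eps z^{20}$ for large $z$. Hence $\mathcal{L}V\le C-c(1+z^{-2})V$. Apply Lemma \ref{lem:gen} with $\varphi=V$. For large $b_*$, the perturbed functions $V_j$ lie between $V/2$ and $2V$ at all points where they are evaluated. If moreover $\zeta$ is small, the error in \eqref{eq:gen} is absorbed, and
\[
\E[V_{j+1}(\tilde z_{j+1},\sigma_{j+1})\mid\sigma_0^j]\le(1-cb_j^{-2})V_j(z_j,\sigma_j)+Cb_j^{-2}.
\]
A reset lowers $V_{j+1}$ from at least $b_{j+1}^5/2$ to at most $4$. The inequality therefore also holds with $z_{j+1}$ on the left, and induction gives $\sup_j\E V(z_j)<\infty$. By \eqref{eq:step}, a reset at time $j+1$ requires $V(z_j)\ge cb_j^5$, so its probability is $O(b_j^{-5})$.

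Second, we compute the energy. Since $|J_{j+1}|\le Cb_j^{5/4}$, condition \eqref{eq:adm} gives $\E\sum_j|J_j|<\infty$. A repayment is made only when the debt is positive, so $\Gamma\sum_j\iota_j\le\Gamma+\sum_j|J_j|$. Thus $\E\sum_j\iota_j$ and $\sup_j\E|D_j|$ are finite. Each repayment changes $\Delta_{\sigma_j}(\delta_j)$ by a bounded amount. Now \eqref{eq:cost} follows from the equality case of \eqref{eq:dec} and from \eqref{eq:xy}.

Third, we bound the state. As $\Gamma\to\infty$, the spectral radius of
\[
Q\,\mathrm{diag}\big(\exp[2\omega_1(a-\Gamma1\{g_s\ne0\})]\big)
\]
tends to $|\lambda_1|^{2n}\rho(Q_0)$. By \eqref{eq:out}, we can fix $\Gamma$ so that it is below some $\varrho<1$. Given $j$, let $i\le j$ be the last index with $D_i\le0$. Since $y_i>0$, \eqref{eq:xy} gives
\[
x_j\ge\eps b_i-C+\sum_{i<t<j}\big(\Gamma1\{g_{\sigma_t}\ne0\}-a\big).
\]
Sum over the possible values of $i$ and use $b_i\ge b_j-(j-i)/b_*$. If $b_*$ is so large that $\varrho e^{2/b_*}<1$, we obtain
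\[
\E e^{-2\omega_1x_j}\le C\sum_{i\le j}\varrho^{j-i}e^{-2\omega_1\eps b_i}\le Ce^{-2\omega_1\eps b_j}.
\]
By Jensen's inequality, the same bound holds with any of $\omega_2,\ldots,\omega_l$ in place of $\omega_1$ on both sides. Then \eqref{eq:mse} gives \eqref{eq:decay}, whose right side tends to zero if $\omega_l\eps b_*>l$.
\endprf

\subsection{The limit law of the lead}

We now take $b_j=\beta(j+j_0)^{1/3}$ with $\beta^3=3v^2/(np)$. This scale satisfies \eqref{eq:adm} if $j_0$ is large, and $\zeta_j\to0$.

\begin{lem}\label{lem:law}
The law of $z_T$ converges weakly to $\nu_\eps$.
\end{lem}
\startprf
Let $L=\lfloor T^{3/4}\rfloor$, and let $\bar\nu_T$ be the average of the laws of $z_T,\ldots,z_{T+L-1}$. These measures are tight on $(0,\infty)$ by Lemma \ref{lem:stab}. Let $\varphi$ be smooth with compact support in $(0,\infty)$. For large $j$, the left side of \eqref{eq:gen} and $\mathcal{L}\varphi(z_j)$ vanish unless $z_j$ lies in a fixed compact set, so the error in the brackets is uniformly $o(1)$. Take expectations and sum over $T\le j<T+L$. Resets contribute $o(1)$, and $b_j/b_T\to1$ uniformly, so
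\[
\int\mathcal{L}\varphi\,d\bar\nu_T=O(b_T^2/L)+o(1)\to0.
\]
Any limit point $\nu$ therefore solves $(\nu'-2f\nu)'=0$ in the sense of distributions, and has a density $\psi_\eps^2(z)\big(c_1+c_2\int_1^z\psi_\eps^{-2}\big)$. The integral tends to $-\infty$ at $0$ and to $+\infty$ at infinity, so nonnegativity forces $c_2=0$. Hence $\bar\nu_T\to\nu_\eps$.

It remains to couple $z_T$ and $z_{T+t}$ so that their difference tends to zero in probability, uniformly in $0\le t<L$. Apart from resets, $z_j$ moves by $O(1/b_j)$ per block. We may thus assume that $t$ is a multiple of the period of the chain. The laws of $\sigma_{T-L}$ and $\sigma_{T-L+t}$ are then within $o(1)$ in total variation. Consequently there are two copies of the process, the second marked by primes, such that with probability $1-o(1)$:
\begin{itemize}
\item $\sigma_j=\sigma'_{j+t}$ for all $j\ge T-L$;
\item neither copy is reset after time $T-L$;
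\item $\chi_{\sigma_j}=1$ for at least $pL/2$ indices $j\in[T-L,T)$.
\end{itemize}
On this event, consider $\xi_j=y_j-y'_{j+t}$ for $T-L\le j\le T$. The martingale terms in \eqref{eq:pol} cancel, and the terms $\eps(b_{j+1}-b_j)$ are $O(T^{-2/3})$. We have $b_{j+t}/b_j=1+O(T^{-1/4})$. By \eqref{eq:f}, replacing $b_{j+t}$ by $b_j$ throughout the formula for $d'_{j+t}$ changes it by $O(T^{-1/4}b_j^{-3/4})=O(T^{-1/2})$. The mean value theorem and \eqref{eq:f} now give, for large $T$,
\[
\xi_{j+1}=(1-\chi_{\sigma_j}\gamma_j)\xi_j+O(T^{-1/2}),\qquad cT^{-2/3}\le\gamma_j\le1.
\]
Since $|\xi_{T-L}|=O(T^{5/12})$, we get $|\xi_T|\le CT^{5/12}e^{-cT^{1/12}}+CT^{1/4}$. It follows that $z_T-z'_{T+t}=O(T^{-1/12})$ on this event.
\endprf

\emph{Proof of Theorem \ref{thm:up}}. The bound on the state follows from \eqref{eq:decay}. Let $G_j=f^2(z_j)/b_j^2$. By \eqref{eq:f}, \eqref{eq:step} and the bound on the reset probability, $\E|G_{j+1}-G_j|=O(b_j^{-9/4})$. Lemma \ref{lem:avg} then gives
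\[
\sum_{j<T}\frac{\E d_j^2}{n}=\frac{v^2}{np^2}\sum_{j<T}\E[\chi_{\sigma_j}G_j]=\frac{v^2}{np}\sum_{j<T}\frac{\E f^2(z_j)}{b_j^2}+O(T^{1/4}).
\]
Because $\E V(z_j)$ is bounded, $z_j$ and $f^2(z_j)$ are uniformly integrable. By Lemma \ref{lem:law}, their means converge to the corresponding integrals against $\nu_\eps$. Also $\frac{v^2}{np}\sum_{j<T}b_j^{-2}\sim\beta T^{1/3}$. Substituting in \eqref{eq:cost},
\[
\lim_{T\to\infty}\frac{\mathcal{E}(T)}{T^{1/3}}=2w\beta\Big(\eps+\int(z+f^2)\,d\nu_\eps\Big).
\]
By \eqref{eq:lim}, the right side tends to $2w\beta\alpha=\kappa(p)$ as $\eps\downarrow0$.
\endprf

\section{The lower bound}

In this section, we bound the excess energy of arbitrary schemes. The bound holds even if the state is allowed to grow slowly.

\begin{thm}\label{thm:low}
Suppose that $v>0$. Every scheme with $\log(1+\E|Z(jn)|^2)=o(j^{1/3})$, and in particular every stabilizing scheme, satisfies
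\[
\limsup_{T\to\infty}\frac{\mathcal{E}(T)}{T^{1/3}}\ge\kappa(\bar p).
\]
\end{thm}
\startprf
Put $\bar\beta^3=3v^2/(n\bar p)$. Suppose that $\mathcal{E}(T)\le2w\eta T^{1/3}$ for some real $\eta$ and all large $T$. We must show that $\eta\ge\alpha\bar\beta$. Take the rate policy of Lemma \ref{lem:red}(b). In this proof, let
\[
b_j=\bar\beta j^{1/3},\qquad y_j=x_j+\hat r_{\sigma_j},\qquad z_j=y_j/b_j .
\]
By \eqref{eq:mart}, $y_{j+1}=y_j+\delta_j+M_{j+1}$. By \eqref{eq:wall} and \eqref{eq:dec},
\begin{equation}
\E z_j^-\to0,\qquad\E y_j\le\eta j^{1/3}-F(j)+O(1).\label{eq:apri}
\end{equation}
As $F\ge0$, these imply $\sup_j\E|z_j|<\infty$ and $F(T)=O(T^{1/3})$. By \eqref{eq:conj}, $\sum_{j<T}\E\delta_j^2=O(T^{1/3})$. Summing over dyadic ranges gives
\begin{equation}
\sum_{j\ge1}b_j^{-2}\,\E\delta_j^2<\infty.\label{eq:sum}
\end{equation}

First, we construct a test function. Fix $\eps>0$. Choose $H>|f_0(\eps)|$ so large that $|f_0'|\le\eps$ wherever $f_0\le-H$. Let $\tau$ be a smooth odd function with $0\le\tau'\le1$ that is the identity on $[-H,H]$ and is constant on $[2H,\infty)$. The function $u(z)=\tau(f_0(z+\eps))$ is constant near $-\eps$ and near $+\infty$. Extend it by a constant to the left of $-\eps$. Then $u,u',u''$ are bounded on $\mathbb{R}$. For $z\ge0$ we have $u^2(z)\le f_0^2(z+\eps)$ and $u'(z)\le f_0'(z+\eps)+\eps$. Using \eqref{eq:airy} for $z\ge0$, and the Lipschitz continuity of $u'+u^2$ for $z<0$, we obtain
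\begin{equation}
u'(z)+u^2(z)\le z-\alpha+2\eps+Cz^-,\qquad z\in\mathbb{R}.\label{eq:ric}
\end{equation}

Second, we expand $\Phi(z)=\int_0^zu$ along the process. Since $z_{j+1}-y_{j+1}/b_j=O(|z_{j+1}|/j)$, we have $\E\Phi(z_{j+1})=\E\Phi(y_{j+1}/b_j)+O(1/j)$. Moreover,
\[
\Phi\Big(\frac{y_{j+1}}{b_j}\Big)=\Phi\Big(z_j+\frac{M_{j+1}}{b_j}\Big)+u\Big(z_j+\frac{M_{j+1}}{b_j}\Big)\frac{\delta_j}{b_j}+O\Big(\frac{\delta_j^2}{b_j^2}\Big).
\]
Expand in the bounded variable $M_{j+1}$, which has conditional mean zero given $\sigma_0^j$. This gives
\[
\E\Phi(z_{j+1})-\E\Phi(z_j)=\E\Big[\frac{u(z_j)\delta_j}{b_j}+\frac{\mu_{\sigma_j}u'(z_j)}{2b_j^2}\Big]+O(\vartheta_j),\qquad\vartheta_j=\frac1j+\frac{\E\delta_j^2}{b_j^2}.
\]
Let $\gamma=2v/(n\bar p)$. For $j$ beyond some fixed $S$, we may use \eqref{eq:conj} with $\theta=\gamma u(z_j)/b_j$, so that
\[
\E\Delta_{\sigma_j}(\delta_j)\ge\gamma\big[\E\Phi(z_{j+1})-\E\Phi(z_j)\big]-\frac1{b_j^2}\E\Big[\frac\gamma2\mu_{\sigma_j}u'(z_j)+\frac{n\gamma^2}{4}\bar\chi_{\sigma_j}u^2(z_j)\Big]-C\vartheta_j .
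\]
Sum over $S\le j<T$. The first term telescopes to $O(1)$, and $\sum_{j<T}\vartheta_j=O(\log T)$ by \eqref{eq:sum}. For $G_j=u'(z_j)/b_j^2$ and for $G_j=u^2(z_j)/b_j^2$, we have $\E|G_{j+1}-G_j|\le C(1+\E|\delta_j|)/j\le C\vartheta_j$. Lemma \ref{lem:avg} therefore lets us replace $\mu_{\sigma_j}$ by $v$ and $\bar\chi_{\sigma_j}$ by $\bar p$, at a cost of $O(\log T)$. Since $\gamma v/2=n\bar p\gamma^2/4=\bar\beta^3/3$, we arrive at
\[
F(T)\ge-\sum_{j=S}^{T-1}\frac{\bar\beta}{3j^{2/3}}\,\E\big[u'(z_j)+u^2(z_j)\big]-O(\log T).
\]

Finally, insert \eqref{eq:ric} and then \eqref{eq:apri}:
\begin{align*}
F(T)&\ge(\alpha-2\eps)\bar\beta T^{1/3}-\sum_{j=S}^{T-1}\frac{\E y_j}{3j}-o(T^{1/3})\\
&\ge\big[(\alpha-2\eps)\bar\beta-\eta\big]T^{1/3}+\sum_{j=S}^{T-1}\frac{F(j)}{3j}-o(T^{1/3}).
\end{align*}
Let $F_*=\liminf_TF(T)/T^{1/3}$, which is finite. The last sum is at least $(F_*-o(1))T^{1/3}$. Hence $F_*\ge(\alpha-2\eps)\bar\beta-\eta+F_*$. Cancel $F_*$ and let $\eps\downarrow0$.
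\endprf

\section{Minimum transmit power and energy}

We now combine the two bounds. The first part of the next result answers the question of \cite{SGC} for unrestricted causal schemes, and the second part gives the exact second-order term.

\begin{cor}\label{cor:main}
A stabilizing scheme exists if and only if \eqref{eq:out} holds. In that case the minimum average transmit power is $P_w$, and it is attained. If in addition $v>0$ and $N_s\ne w$ for all $s$, then
\[
\inf_{\text{stabilizing schemes}}\ \limsup_{T\to\infty}\frac{\mathcal{E}(T)}{T^{1/3}}=2w\alpha\Big(\frac{3v^2}{np}\Big)^{1/3}.
\]
\end{cor}
\startprf
``$\Leftarrow$'' If $v>0$, Theorem \ref{thm:up} gives a stabilizing scheme with $\mathcal{E}(T)\le CT^{1/3}$. If $v=0$, then $M_j=0$ almost surely, and the partial sums of $r_{\sigma_j}-a$ are bounded by \eqref{eq:mart}. Since $a>0$, there is an $L$ such that any $L$ consecutive blocks contain one with $\chi_{\sigma_j}=1$. The policy $R_j=r_{\sigma_j}+\Gamma\chi_{\sigma_j}/(j+1)$ then has $x_j\ge(\Gamma/L)\log j-O(1)$. It is stabilizing for large $\Gamma$ by \eqref{eq:mse}, and $\mathcal{E}(T)=O(\log T)$. In both cases the average power is at most $P_w$.

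``$\Rightarrow$'' By \eqref{eq:wall} and \eqref{eq:dec}, every stabilizing scheme has $\mathcal{E}(T)\ge-C$, so its average power is at least $P_w$. Suppose that \eqref{eq:out} fails. Let $s$ index the largest entry of a nonnegative right Perron vector of $Q_0$. From $s$, the next $t$ blocks all have zero gain with probability at least $\rho(Q_0)^t$. Fix a fading history of positive probability that ends with $\sigma_j=s$. Given this history, $h(Z(0)\mid Y_0^{jn-1})$ is finite by the proof of Lemma \ref{lem:red}(b). The error covariance $\Sigma$ of the best estimate of $Z(0)$ is therefore positive definite. Outputs received at zero gain do not improve this estimate. For $k=(j+t)n$ we obtain
\[
\E|Z(k)|^2\ge c\,\rho(Q_0)^t\,\mathrm{tr}\big(A^k\Sigma(A^k)^{\top}\big)\ge c\,\big(|\lambda_1|^{2n}\rho(Q_0)\big)^t,
\]
which does not tend to zero.

The last statement follows from Theorems \ref{thm:up} and \ref{thm:low}, because $p=\bar p$.
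\endprf

\begin{rem}
For a given channel, the condition $N_s\ne w$ excludes at most $m-1$ values of $|\det A|$. At these values, still assuming \eqref{eq:out} and $v>0$, the infimum lies between $\kappa(\bar p)$ and $\kappa(p)$. Once \eqref{eq:out} holds, both terms in Corollary \ref{cor:main} depend on the plant only through $|\det A|$. In particular, unequal eigenvalues cause no loss, in contrast with the time-division schedule of \cite{SGC}.
\end{rem}

\begin{exmp}
Take the data of Examples 1 and 2 in \cite{SGC}: $\lambda=1.5$, $N=1$, $n=20$, and i.i.d.\ equiprobable gains $1$ and $0.5$. The geometric program of \cite{SGC} is solved by $g_s^2P_s+N\propto N_s^{-1/(n+1)}$ and yields the power
\[
\lambda^2\Big(\sum_s\pi_sN_s^{n/(n+1)}\Big)^{(n+1)/n}-\sum_s\pi_sN_s\approx3.07.
\]
Here $w=4.5$, $P_w=2$, $p=\bar p=1$ and $v=(10\log2)^2$, so $\kappa(1)/n\approx7.39$. A stabilizing scheme can keep its average power over the first $T$ blocks below $2+\eta T^{-2/3}$ for all large $T$ if $\eta>\kappa(1)/n$, and cannot do so if $\eta<\kappa(1)/n$.
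\end{exmp}

The upper limit in Theorem \ref{thm:low} cannot be replaced by a lower limit. A scheme that knows when its energy will be counted can use up its lead beforehand.

\begin{thm}
Suppose that $v>0$ and \eqref{eq:out} holds. Some stabilizing scheme has $\mathcal{E}(T)=O(\log T)$ along the times $T_i=2^{2^i}$. Every stabilizing scheme has $\liminf_T\mathcal{E}(T)/\log T>0$.
\end{thm}
\startprf
Apply Lemma \ref{lem:stab} with $\eps=1/2$ and
\[
b_j^2=\frac\zeta2\min_i|j-T_i|+b_*^2\log^2(j+j_0).
\]
The first two conditions of \eqref{eq:adm} hold for large $j_0$. If $T_i$ is nearest to $j$, then $b_j^2\ge c(|j-T_i|+4^i)$. This gives the third condition, and also $\sum_{j<T_i}b_j^{-2}\le C\sum_{t\le i}\log T_t=O(\log T_i)$. We have $b_{T_i}=O(\log T_i)$. Since $\E V(z_j)$ is bounded, $\E z_j=O(1)$ and $\E d_j^2=O(b_j^{-2})$. The first claim now follows from \eqref{eq:cost}.

For the second claim, take the rate policy of Lemma \ref{lem:red}(b), so that $\E x_t^-=O(1)$. By the central limit theorem for finite Markov chains, for large $t$,
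\[
\sum_{j<t}\E|\delta_j|\ge\E\Big(\sum_{j<t}(r_{\sigma_j}-a)\Big)^--\E x_t^-\ge c\sqrt t .
\]
Hardy's inequality then gives, for large $T$,
\[
4\sum_{j<T}\E\delta_j^2\ge\sum_{t=1}^T\Big(\frac1t\sum_{j<t}\E|\delta_j|\Big)^2\ge c\log T .
\]
The claim follows from \eqref{eq:dec} and \eqref{eq:conj}.
\endprf

\section{Conclusion}

We have determined how far causal power adaptation can lower the energy needed to stabilize a disturbance-free linear process across a Markov block-fading AWGN channel. Whenever stabilization is possible, the water-filling power suffices. If the water-filling rate has positive asymptotic variance, the least excess energy that can be maintained at all large times is of order $T^{1/3}$, and its constant is given by Corollary \ref{cor:main} when no state lies at the water level. We have not determined the constant in the remaining case, nor whether a single scheme attains it.

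\end{document}
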